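\documentclass[11pt]{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{An Elementary Proof of KL Consistency for Imputation with Positive Semi-Definite Kernel Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
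\maketitle

\begin{abstract}
Basteri, Ciliberto and Rudi fit a positive semi-definite (PSD) kernel density to $N$ records whose entries are missing completely at random. Their main theorem states that the observable marginals converge in Kullback--Leibler divergence at the rate $N^{-s/(6s+2d)}$, where $s$ is the smoothness and $d$ the dimension. We give a short, self-contained proof for the same estimator, assumptions and tuning. The learning error is bounded by Markov's inequality and a comparison of volumes. The approximation error is derived from the inequalities of Chebyshev and Bernstein for polynomials in one variable. With a different tuning, the same proof gives the faster rate $N^{-s/(s+d)}$ up to logarithms.
\end{abstract}

\tableofcontents

\section{Introduction}

One way to fill the gaps in an incomplete data set is to fit a joint density and then draw the missing entries from its conditionals. PSD kernel densities suit this purpose because their marginals are explicit and their negative log-likelihood is convex. Basteri, Ciliberto and Rudi \cite{BCR26} built an imputation method on these properties. Their main result, \cite[Theorem 5.4]{BCR26}, is a convergence rate for the fitted marginals.

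Both halves of its proof draw on substantial machinery. The approximation half imports two theorems on Gaussian PSD models \cite[Theorems C.4 and D.4]{RC21} and a reverse Pinsker inequality. The learning half bounds the trace of the fitted matrix through a lemma on Hadamard products and estimates for the Lambert function. It then applies the contraction principle, a Rademacher bound for trace-norm balls and a generalisation theorem.

Two observations make this machinery unnecessary. First, the model is a convex set of finite dimension, and a small copy of it can be placed around any of its points without much changing the likelihood. A bound that holds on average over the model therefore holds at every point, whatever the norm of the fitted matrix. Second, the target and the model are both sums of squares. Approximating the functions being squared controls the Hellinger distance, and the Kullback--Leibler (KL) divergence is quadratic in that distance up to a logarithm.

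\paragraph{Contributions.} (1) We bound the learning error using only Markov's inequality and the scaling of volume. (2) We prove the required approximation by Gaussians in full, including the exponential interpolation estimate up to the boundary of the cube. (3) We recover \cite[Theorem 5.4]{BCR26} with no logarithmic loss, for a range of kernel precisions that contains the original choice. (4) We obtain a faster rate by retuning. No result of \cite{BCR26} or \cite{RC21} is used.

\section{Related Work}

\emph{PSD models} were introduced in \cite{MFBR20} and developed as probability models in \cite{RC21}. Our candidate density follows the plan of \cite{RC21}: remove the high frequencies, then project onto the anchors. Smoothing of this kind is a standard way to approximate by Gaussian kernels \cite{vdVvZ09}. The comparison of KL with Hellinger distance under a bounded density ratio is classical \cite[Lemma 5]{BM98}. A version for mixtures, close to our Theorem~\ref{thm:approx}, is used for PSD density fitting in \cite[Lemma A.10]{PSD26}.

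\emph{Exponential bounds for Gaussian interpolation} go back to Madych and Nelson \cite{MN92}; see also \cite[Chapter 11]{Wen05}. Up to constants, Lemma~\ref{lem:norming} is their Lemma 1, and Lemma~\ref{lem:zeros} is its usual consequence. We prove Lemma~\ref{lem:norming} with a weight that moves the maximum of a polynomial away from the boundary. That device comes from the restricted-range inequalities of weighted approximation \cite{MS85}.

\emph{Shrinking a convex set towards a point and comparing volumes} is the argument by which Blum and Kalai \cite{BK99} analysed Cover's universal portfolio \cite{Cov91}. Compton et al.\ \cite{CLMQZ26} use it to bound the local Hellinger entropy of mixtures. We combine it with an exponential moment averaged over a prior, as in Zhang \cite{Zha06}; comparisons between such moments and the KL risk are studied in \cite{GM20}. Counting the parameters of a PSD matrix also underlies the analysis of maximum likelihood in quantum tomography \cite{AGG05}, which proceeds through bracketing entropy.

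\emph{Under the weaker missing-at-random assumption}, nearly minimax Hellinger rates are known for Bayesian and sieve estimators based on Gaussian mixtures \cite{CN26,ZHKN26}. They concern different estimators and target classes, so they do not give the theorem considered here. We know of no earlier proof of that theorem besides the original.

\section{Problem Formulation}

\paragraph{Notation.} Let $D=(-1,1)^d$, let $u=2^{-d}$ be the uniform density on $D$, and write $[d]=\{1,\dots,d\}$. For a density $p$ on $D$ and $S\subseteq[d]$, the marginal density of the coordinates in $S$ is $p_S$, with $p_\emptyset=1$. As in the analysis of \cite{BCR26}, densities are normalised and marginalised over $D$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$.

\paragraph{Missing-data mechanism.} A vector $X\sim p^\star$ and a mask $S\sim\mu$ are drawn independently, and only $(S,X_S)$ is recorded. The law $\mu$ on subsets of $[d]$ is arbitrary. The data are $N$ independent records $(S_i,X_{i,S_i})$.

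\paragraph{Learning goal.} We want to make the masked risk
\[
 \cL(p)=\sum_{S\subseteq[d]}\mu(S)\,\KL(p^\star_S\,\|\,p_S)
\]
small. Its empirical counterpart is
\[
 \hL(p)=\frac1N\sum_{i=1}^N\log\frac{p^\star_{S_i}(X_{i,S_i})}{p_{S_i}(X_{i,S_i})}.
\]
The numerators do not depend on $p$, so $\hL$ can be minimised without knowing $p^\star$.

\section{Algorithm}

\paragraph{PSD kernel density model.} Take distinct anchors $\cW=\{w_1,\dots,w_\ell\}\subset D$ and the kernel $k_\eta(x,y)=e^{-\eta|x-y|^2}$. Set
\[
 \phi(x)=\bigl(k_\eta(x,w_j)\bigr)_{j\le\ell},\qquad
 K=\bigl(k_\eta(w_i,w_j)\bigr)_{i,j\le\ell},\qquad
 H=\int_D\phi(x)\phi(x)^\top dx.
\]
For $\nu\in(0,1/2]$, each matrix in $\cQ=\{Q\succeq0:\Tr(QH)=1\}$ defines two densities on $D$:
\[
 p_Q=\phi^\top Q\phi,\qquad p_Q^\nu=(1-\nu)p_Q+\nu u.
\]
Gaussians with distinct centres are linearly independent on $D$, so $H\succ0$. Hence $\cQ$ and its affine image $\cP=\{p_Q^\nu:Q\in\cQ\}$ are compact convex sets of dimension at most $\ell^2$.

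\paragraph{Regularised maximum likelihood.} For $\lambda\ge0$, the estimator is
\begin{equation}\label{eq:estimator}
 \hat p=p^\nu_{\hat Q},\qquad
 \hat Q\in\argmin_{Q\in\cQ}\ \hL(p_Q^\nu)+\lambda\Tr(QK).
\end{equation}
Up to an additive constant, this objective is that of Problem (P--C) in \cite{BCR26}, with the values $A_0=K$ and $\alpha_i=\nu2^{-|S_i|}/(1-\nu)$ used in its analysis. Our bounds hold for every minimiser.

\section{Theoretical Guarantees}

\noindent\textbf{Proof roadmap.} We compare $\hat p$ with one candidate. Theorem~\ref{thm:candidate} constructs the candidate, Theorem~\ref{thm:approx} bounds its risk, and Theorem~\ref{thm:learn} controls the sampling fluctuations. These three results are proved in Appendix~\ref{app:proofs}, with the help of the lemmas in Appendix~\ref{app:lemmas}.

\subsection{Setup and risk}

\paragraph{Assumptions.} We keep those of \cite{BCR26}.

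\noindent(i) (Smoothness) The density $p^\star$ equals $\sum_{j=1}^qf_j^2$ on $D$, for real functions $f_j\in W_2^s(\R^d)\cap L^\infty(\R^d)$ and some $s>d/2$.

\noindent(ii) (Mesh points) The anchors are independent, uniform on $D$, and independent of the data.

\medskip
The constants $c,C,C_0,\eta_0$ depend only on $s$, $d$ and $f_1,\dots,f_q$, and $C$ may change between occurrences. Put $b=2+\log(2^d\|p^\star\|_{L^\infty(D)}/\nu)$. Then
\begin{equation}\label{eq:floor}
 2\le b\le C\log(1/\nu),\qquad
 p\ \ge\ \nu u\ \ge\ e^{-b}p^\star\quad\text{for all }p\in\cP.
\end{equation}

\subsection{Risk decomposition}

Let $\bar Q\in\cQ$ and $\bar p=p^\nu_{\bar Q}$. The penalty in \eqref{eq:estimator} is non-negative, so $\hL(\hat p)\le\hL(\bar p)+\lambda\Tr(\bar QK)$. Therefore
\begin{equation}\label{eq:decomposition}
 \cL(\hat p)\le
 \underbrace{\sup_{p\in\cP}\bigl[\cL(p)-2\hL(p)\bigr]+\bigl[2\hL(\bar p)-3\cL(\bar p)\bigr]}_{\text{learning error}}
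 +\underbrace{3\cL(\bar p)+2\lambda\Tr(\bar QK)}_{\text{approximation error}}.
\end{equation}

\subsection{A good candidate}

We measure the quality of the candidate in Hellinger distance.

\begin{theorem}\label{thm:candidate}
Under (i) and (ii), there are constants $\eta_0\ge3$ and $C_0\ge1$ with the following property. Let $\delta\in(0,1)$ and
\begin{equation}\label{eq:mesh}
 \eta\ge\eta_0,\qquad \ell\ge C_0(\eta\log\eta)^{d/2}\log(\eta/\delta).
\end{equation}
With probability at least $1-\delta/3$ over the anchors, some $\bar Q\in\cQ$ satisfies
\[
 \bigl\|\sqrt{p_{\bar Q}}-\sqrt{p^\star}\bigr\|_{L^2(D)}^2\le C\eta^{-s},\qquad
 \Tr(\bar QK)\le C\eta^{d/2}.
\]
\end{theorem}

The construction, given in Appendix~\ref{app:candidate}, does not involve the data.

\subsection{Approximation error}

Adding the uniform component turns a Hellinger bound into a KL bound.

\begin{theorem}\label{thm:approx}
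Every $Q\in\cQ$ satisfies
\[
 \cL(p_Q^\nu)\le2\nu+(b+3)\bigl\|\sqrt{p_Q}-\sqrt{p^\star}\bigr\|_{L^2(D)}^2.
\]
\end{theorem}

Appendix~\ref{app:approx} derives this by integrating a scalar inequality.

\subsection{Learning error}

The next bound uses only the convexity of $\cP$, its dimension and \eqref{eq:floor}.

\begin{theorem}\label{thm:learn}
Fix the anchors, $\bar p\in\cP$ and $\delta\in(0,1)$. With probability at least $1-2\delta/3$ over the data, the learning error in \eqref{eq:decomposition} is at most
\[
 \frac{16b}{N}\Bigl(\ell^2\log(Ne^b)+\log\frac3\delta\Bigr).
\]
\end{theorem}

The volume argument that proves it is in Appendix~\ref{app:learn}.

\subsection{Combined convergence}

\begin{theorem}[KL consistency of marginals]\label{thm:main}
Assume (i) and (ii), and let $\delta\in(0,1)$, $\nu\in(0,1/2]$ and $\lambda\ge0$. If \eqref{eq:mesh} holds, then with probability at least $1-\delta$,
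\begin{equation}\label{eq:general}
 \cL(\hat p)\le C\Bigl(\nu+\lambda\eta^{d/2}+\eta^{-s}\log\frac1\nu+\frac{\ell^2}{N}\log^2\frac N\nu\Bigr).
\end{equation}
In particular, put $\epsilon=N^{-s/(6s+2d)}$, fix $C_1\ge C_0$, and choose
\[
 \nu=N^{-\frac{s}{6s+2d}},\qquad
 \lambda=N^{-\frac{s+d}{6s+2d}},\qquad
 \ell=\Bigl\lceil C_1N^{\frac{d}{6s+2d}}\bigl(\log(N/\delta)\bigr)^{d/2+1}\Bigr\rceil,
\]
together with any $\eta$ such that $(\epsilon^{-1}\log N)^{1/s}\le\eta\le\epsilon^{-2/s}$. Then $\eta=O(\ell^{2/d})$ and, with probability at least $1-\delta$,
\[
 \int\KL(p^\star_S\,\|\,\hat p_S)\,d\mu(S)=O\bigl(N^{-s/(6s+2d)}\bigr).
\]
\end{theorem}

\begin{proof}
Condition on anchors for which Theorem~\ref{thm:candidate} supplies $\bar Q$, and insert Theorems~\ref{thm:approx} and~\ref{thm:learn} into \eqref{eq:decomposition}. The total failure probability is at most $\delta$. Since $b\le C\log(1/\nu)$ and $\log(3/\delta)\le\ell$, we obtain \eqref{eq:general}.

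For the stated tuning and large $N$, we have $\eta_0\le\eta\le N$ and $\eta^{d/2}\le\epsilon^{-d/s}=N^{d/(6s+2d)}$. Thus \eqref{eq:mesh} holds and $\eta\le\ell^{2/d}$. Each of the first three terms in \eqref{eq:general} is at most $\epsilon$. As $1/N=\epsilon^{6+2d/s}$, the fourth is $O\bigl(\epsilon^6(\log(N/\delta))^{d+4}\bigr)=o(\epsilon)$.
\end{proof}

The second assertion is \cite[Theorem 5.4]{BCR26}. The precision used there is a constant multiple of $\epsilon^{-2/s}/\log(2/\epsilon)$, which lies in our range for large $N$. Our $\nu$ and $\lambda$ are the values obtained by the balancing in \cite[Appendix B.5]{BCR26}, and \eqref{eq:general} covers any other choice of them. The fourth term leaves room for a larger model, which gives a better rate.

\begin{corollary}\label{cor:fast}
Assume (i) and (ii). Take $\eta=N^{1/(s+d)}$, $\nu=\eta^{-s}$, $0\le\lambda\le\eta^{-s-d/2}$, and the least $\ell$ allowed by \eqref{eq:mesh}. For large $N$, with probability at least $1-\delta$,
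\[
 \cL(\hat p)\le CN^{-s/(s+d)}\bigl(\log(N/\delta)\bigr)^{d+4}.
\]
\end{corollary}

\begin{proof}
Substitute in \eqref{eq:general}, using $\ell^2\le C\eta^d(\log(N/\delta))^{d+2}$ and $\eta^d/N=\eta^{-s}$.
\end{proof}

\paragraph{Identifiability.} As noted in \cite{BCR26}, $\mu([d])\KL(p^\star\,\|\,\hat p)\le\cL(\hat p)$. Both rates therefore hold for the joint density whenever complete records have positive probability.

\section{Discussion}

\paragraph{Limitations and future directions.} Like the original theorem, ours concerns the convex problem, with anchors and precision chosen before seeing the data. It does not cover the non-convex variant of \cite{BCR26}. That paper observes that its rate stays slower than $N^{-1/2}$ as $s\to\infty$. Corollary~\ref{cor:fast} is faster than $N^{-1/2}$ once $s>d$, but we do not claim that it is optimal.

\paragraph{Extension.} The factor $\ell^2$ enters only as a bound on the dimension of $\cP$, and the randomness of the anchors serves only to make them dense. Each product $k_\eta(\cdot,w_i)k_\eta(\cdot,w_j)$ is a multiple of $k_{2\eta}(\cdot,(w_i+w_j)/2)$. A regular grid has at most $2^d\ell$ such midpoints, so $2^d\ell$ then replaces $\ell^2$ in Theorem~\ref{thm:learn}. For grid anchors, taking $\eta=N^{2/(2s+d)}$ in the proof of Corollary~\ref{cor:fast} gives the rate $N^{-2s/(2s+d)}$ up to logarithms.

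\section{Conclusion}

The consistency theorem of Basteri, Ciliberto and Rudi follows from one explicit candidate and a volume comparison in a convex set. The fitted matrix never has to be bounded, and the resulting inequality also yields a faster rate for the same estimator.

\appendix

\section{Theoretical Guarantees}\label{app:proofs}

Normalise the Fourier transform so that $g(x)=\int\cF g(\xi)e^{i\xi\cdot x}d\xi$. Let
\[
 \gamma(\xi)=(4\pi\eta)^{-d/2}e^{-|\xi|^2/(4\eta)}
\]
be the density of $\mathcal N(0,2\eta I)$, and let $\cH_\eta$ be the Hilbert space of real functions with $\|g\|_\eta^2=\int|\cF g|^2/\gamma<\infty$. The transform of $k_\eta(\cdot,w)$ is $\gamma(\xi)e^{-i\xi\cdot w}$. It follows that $\langle g,k_\eta(\cdot,w)\rangle_\eta=g(w)$ and $\|a^\top\phi\|_\eta^2=a^\top Ka$.

We call $\cW$ \emph{$h$-dense} in a set if every point of the set is within $|\cdot|_\infty$-distance $h$ of some anchor. We also write $\psi(x)=e^x-1-x$.

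\subsection{Proof of Theorem~\ref{thm:candidate}}\label{app:candidate}

\begin{proof}
\textbf{Step 1. The anchors are dense.} Let $m=\lceil s\log\eta\rceil$ and $h=c/\sqrt{\eta\log\eta}$. Since $m\le(s+1)\log\eta$, we can fix $c>0$ so that, for all $\eta\ge3$,
\[
 24dmh\le1,\qquad C_d\,h\sqrt{m\eta}\le1/e,
\]
where $C_d$ is the constant of Lemma~\ref{lem:zeros}. Cut $\overline D$ into $J=\lceil2/h\rceil^d\le C(\eta\log\eta)^{d/2}$ equal cubes. The probability that some cube has no anchor is at most $Je^{-\ell/J}$, which is at most $\delta/3$ if $C_0$ is large enough. Otherwise $\cW$ is $h$-dense in $\overline D$, and Lemma~\ref{lem:zeros} gives
\begin{equation}\label{eq:small}
 \|g\|_{L^\infty(D)}\le\eta^{-s}\|g\|_\eta\qquad\text{for every $g\in\cH_\eta$ vanishing on $\cW$.}
\end{equation}

\textbf{Step 2. Truncation and projection.} Define the real function $v_j$ by $\cF v_j=\mathbf 1_{\{|\xi|^2\le\eta\}}\cF f_j$. On this ball $1/\gamma\le C\eta^{d/2}$, so Plancherel's theorem and $f_j\in W_2^s(\R^d)$ give
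\[
 \|f_j-v_j\|_{L^2(\R^d)}\le C\eta^{-s/2},\qquad \|v_j\|_\eta\le C\eta^{d/4}.
\]
Let $g_j=a_j^\top\phi$ be the orthogonal projection of $v_j$, in $\cH_\eta$, onto the span of the functions $k_\eta(\cdot,w_i)$. Both $g_j$ and $v_j-g_j$ have norm at most $\|v_j\|_\eta$, and orthogonality says that $v_j-g_j$ vanishes on $\cW$. By \eqref{eq:small} and $s>d/2$,
\[
 \|f_j-g_j\|_{L^2(D)}\le C\eta^{-s/2}+C\eta^{d/4-s}\le C\eta^{-s/2},\qquad
 a_j^\top Ka_j\le C\eta^{d/2}.
\]

\textbf{Step 3. Normalisation.} Regard $f=(f_j)$ and $g=(g_j)$ as elements of $L^2(D;\R^q)$, with norm $\|\cdot\|$. Then $\|f\|=1$ and $\|f-g\|\le C\eta^{-s/2}\le1/2$, provided $\eta_0$ is large enough. Put
\[
 \bar Q=\|g\|^{-2}\sum_{j=1}^qa_ja_j^\top.
\]
We have $\sqrt{p_{\bar Q}}=|g|/\|g\|$, so $\bar Q\in\cQ$. Also $\|g\|\ge1/2$, so $\Tr(\bar QK)\le C\eta^{d/2}$. Finally, $\sqrt{p^\star}=|f|$ gives
\[
 \bigl\|\sqrt{p_{\bar Q}}-\sqrt{p^\star}\bigr\|_{L^2(D)}
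 \le\Bigl\|\frac{g}{\|g\|}-f\Bigr\|
 \le\bigl|1-\|g\|\bigr|+\|g-f\|\le2\|g-f\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
The density $\tilde p=(1-e^{-b})p_Q+e^{-b}p^\star$ lies pointwise between $p_Q$ and $p^\star$. Apply Lemma~\ref{lem:scalar}(a) at $x=\log(\tilde p/p^\star)\ge-b$ and multiply by $p^\star$:
\[
 p^\star\log\frac{p^\star}{\tilde p}+\tilde p-p^\star
 \le(b+3)\bigl(\sqrt{\tilde p}-\sqrt{p^\star}\bigr)^2
 \le(b+3)\bigl(\sqrt{p_Q}-\sqrt{p^\star}\bigr)^2.
\]
This also holds where $p^\star=0$, and the left side integrates to $\KL(p^\star\,\|\,\tilde p)$. By \eqref{eq:floor}, $p_Q^\nu\ge(1-\nu)\tilde p$. Marginalisation does not increase KL divergence, by Jensen's inequality, so
\[
 \cL(p_Q^\nu)\le\KL(p^\star\,\|\,p_Q^\nu)
 \le-\log(1-\nu)+\KL(p^\star\,\|\,\tilde p)\le2\nu+\KL(p^\star\,\|\,\tilde p).\qedhere
\]
\end{proof}

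\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\begin{proof}
\textbf{Step 1. A bound on average.} For $p\in\cP$, let $Y_p=\log\bigl(p_S(X_S)/p^\star_S(X_S)\bigr)$. Marginalising \eqref{eq:floor} gives $Y_p\ge-b$. Since $S$ and $X$ are independent, $\E Y_p=-\cL(p)$ and $\E e^{Y_p}\le1$. Hence $\E\psi(Y_p)\le\cL(p)$. With $\beta=1/(4b)$, Lemma~\ref{lem:scalar}(b) yields
\begin{equation}\label{eq:mgf}
 \E e^{\pm\beta Y_p}=1\mp\beta\cL(p)+\E\psi(\pm\beta Y_p)
 \le\exp\bigl(\mp\beta\cL(p)+\tfrac12\beta\cL(p)\bigr).
\end{equation}
Let $\Delta=\frac12\cL-\hL$, and let $\Pi$ be the uniform probability measure on $\cP$, taken within its affine hull. By \eqref{eq:mgf}, the independence of the records and Tonelli's theorem, the two variables
\begin{equation}\label{eq:markov}
 \int_{\cP}e^{\beta N\Delta}\,d\Pi
 \qquad\text{and}\qquad
 \exp\Bigl(\beta N\bigl[\hL(\bar p)-\tfrac32\cL(\bar p)\bigr]\Bigr)
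\end{equation}
have mean at most $1$. By Markov's inequality, both are at most $3/\delta$ with probability at least $1-2\delta/3$. We work on this event.

\textbf{Step 2. From the average to every point.} Let $p\in\cP$ and $t=e^{-b}/N$. The set $(1-t)p+t\cP$ lies in $\cP$ and has $\Pi$-measure $t^{\dim\cP}\ge t^{\ell^2}$. Each of its points $p'=(1-t)p+tp''$ satisfies
\begin{align*}
 \hL(p')-\hL(p)&\le-\log(1-t)\le\frac1{2N},\\
 \cL(p)-\cL(p')&=\E\log\bigl(1-t+te^{Y_{p''}-Y_p}\bigr)\le te^b\,\E e^{Y_{p''}}\le\frac1N.
\end{align*}
Thus $\Delta(p')\ge\Delta(p)-1/N$. Restricting the integral in \eqref{eq:markov} to this set gives $t^{\ell^2}e^{\beta N\Delta(p)-\beta}\le3/\delta$. As $\beta\le\log(1/t)$, we conclude that
\[
 \beta N\sup_{p\in\cP}\Delta(p)\le2\ell^2\log(Ne^b)+\log(3/\delta).
\]
Add the bound $\beta N[\hL(\bar p)-\frac32\cL(\bar p)]\le\log(3/\delta)$ and multiply by $2/(\beta N)=8b/N$.
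\end{proof}

\section{Extra Lemmas}\label{app:lemmas}

We use two classical inequalities \cite[Section 5.1]{BE95}. If $P$ is a real polynomial in one variable, of degree at most $n$, and $|P|\le1$ on $[-1,1]$, then
\begin{align*}
 |P(t)|&\le(2|t|)^n &&\text{for }|t|\ge1 &&\text{(Chebyshev)},\\
 |P'(t)|&\le n/\sqrt{1-t^2} &&\text{for }|t|<1 &&\text{(Bernstein)}.
\end{align*}

\begin{lemma}\label{lem:norming}
Let $m\ge1$ be an integer, and let $B$ be a closed axis-parallel cube of side $2r$ in which $\cW$ is $r/(24dm)$-dense. Every real polynomial $T$ of degree at most $m$ satisfies
\[
 \max_B|T|\le2\cdot6^{dm}\max_{\cW\cap B}|T|.
\]
\end{lemma}

\begin{proof}
We may assume that $B=[-1,1]^d$ and $T\ne0$. For a polynomial $P$ of degree at most $m$ in one variable, Chebyshev's inequality gives
\begin{equation}\label{eq:weight}
 \max_{|t|\le1}|P(t)|\le4^m\max_{|t|\le1/2}|P(t)|\le6^m\max_{|t|\le1}(1-t^2)^m|P(t)|.
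\end{equation}
Let $F(x)=T(x)\prod_i(1-x_i^2)^m$, and let $M=|F(z)|$ be the maximum of $|F|$ on $B$. Applying \eqref{eq:weight} to each variable in turn gives $\max_B|T|\le6^{dm}M$.

Now apply \eqref{eq:weight} to $T$ on the line through $z$ in the $i$th coordinate direction. The weighted maximum on this line is attained at $z_i$, so $|T(z)|\le6^m(1-z_i^2)^m|T(z)|$. Hence $1-z_i^2\ge1/6$ for every $i$, and $|z|_\infty\le11/12$.

Choose $w\in\cW$ with $|w-z|_\infty\le1/(24dm)$. On the segment from $z$ to $w$ we have $|x|_\infty\le23/24$, so the segment lies in $B$ and $1-x_i^2\ge1/16$ along it. Since $F$ has degree at most $3m$ in each variable, Bernstein's inequality gives $|\partial_iF|\le12mM$ there. Consequently
\[
 |T(w)|\ge|F(w)|\ge M-d\cdot\frac{12mM}{24dm}=\frac M2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:zeros}
Suppose that $\cW$ is $h$-dense in $\overline D$, and let $m\ge1$ be an integer with $24dmh\le1$. If $g\in\cH_\eta$ vanishes on $\cW$, then
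\[
 \|g\|_{L^\infty(D)}\le\bigl(C_d\,h\sqrt{m\eta}\bigr)^m\|g\|_\eta,
\]
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Put $r=24dmh\le1$. Every point of $D$ lies in an axis-parallel cube $B\subseteq\overline D$ of side $2r$. Let $T$ be the Taylor polynomial of $g$ of degree $m-1$ at the centre $x_0$ of $B$. For real $y$, the corresponding Taylor remainder of $e^{iy}$ is at most $|y|^m/m!$ in modulus. For $x\in B$, Cauchy--Schwarz and the moments of the Gaussian $\gamma$ therefore give
\[
 |g(x)-T(x)|\le\frac1{m!}\int|\cF g(\xi)|\,|\xi\cdot(x-x_0)|^m\,d\xi
 \le\frac{\|g\|_\eta}{m!}\sqrt{(2m-1)!!\,(2\eta dr^2)^m}.
\]
Since $(2m-1)!!\le2^mm!$ and $m!\ge(m/e)^m$, this is at most $\rho=(4e\eta dr^2/m)^{m/2}\|g\|_\eta$. In particular $|T|\le\rho$ on $\cW\cap B$, and Lemma~\ref{lem:norming} yields
\[
 \max_B|g|\le(1+2\cdot6^{dm})\rho\le(3\cdot6^d)^m\rho.
\]
Substituting $r=24dmh$ completes the proof.
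\end{proof}

\begin{lemma}\label{lem:scalar}
Let $b\ge2$, $\beta=1/(4b)$ and $x\ge-b$. Then
\[
 \textup{(a)}\quad\psi(x)\le(b+3)(e^{x/2}-1)^2,\qquad\qquad
 \textup{(b)}\quad\psi(\pm\beta x)\le\tfrac12\beta\,\psi(x).
\]
\end{lemma}

\begin{proof}
(a) With $y=x/2$, we have $\psi(x)=(e^y-1)^2+2\psi(y)$. Convexity gives $\psi(y)\le y\psi'(y)=y(e^y-1)$. It remains to see that $|y|\le(1+b/2)|e^y-1|$. This is clear for $y\ge0$, and for $-b/2\le y<0$ it follows from $1-e^{-|y|}\ge|y|/(1+|y|)$.

(b) The function $\kappa(x)=\psi(x)/x^2=\int_0^1(1-t)e^{tx}dt$ is increasing. If $x\ge0$, then $\kappa(\pm\beta x)\le\kappa(x)$. If $-b\le x<0$, then $\kappa(\pm\beta x)\le\kappa(1)\le1$, while $\kappa(x)\ge\kappa(-b)\ge(b-1)/b^2\ge1/(2b)$. In both cases $\kappa(\pm\beta x)\le2b\,\kappa(x)$, and multiplying by $\beta^2x^2$ gives the claim.
\end{proof}

\end{document}
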